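# Sharp Analysis of the Population Size and Computational Time of the UMDA Without Margins on LeadingOnes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen, Tang, Chen, and Yao proved that the univariate marginal distribution algorithm (UMDA) without margins solves the $n$-bit LeadingOnes problem in $O(n)$ generations, given population sizes $\omega(n^{2+\alpha}\log n)$ and a constant selection ratio. Later arguments show that sizes of order $n\log n$ suffice. This paper analyzes the same algorithm for any selection of $M$ out of $N$ individuals with $M<N\le\exp(n^{1/5})$. First, we prove a sharp threshold: if $M\log_2(N/M)=\frac{8}{\pi^2}n(\ln n-\ln\ln n+x+o(1))$ for a constant $x$, then the probability of ever finding the optimum tends to $\exp(-\kappa e^{-x})$, where $\kappa\approx1.245$ is explicit. Second, we estimate the success and failure probabilities on both sides of the threshold. At and above it, successful runs take $(1+o(1))n/\log_2(N/M)$ generations with probability tending to one. Third, for polynomial $N$, LeadingOnes is EDA-easy if and only if $M\log(N/M)=\omega(n\log n)$. Finally, the least number of fitness evaluations that achieves a fixed success probability in $(0,1)$, over all population sizes, is $(2e^2\ln^22/\pi^2+o(1))n^2\ln n$.

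**Index Terms**—Coalescent, estimation of distribution algorithms, first hitting time, genetic drift, population sizing, sharp threshold.

## I. INTRODUCTION

Estimation of distribution algorithms (EDAs) search by repeatedly fitting a probabilistic model to the better part of a sample. The univariate marginal distribution algorithm (UMDA) samples $N$ bit strings, keeps the best $M$, and records the frequency of ones at each position. Unless margins keep these frequencies away from 0 and 1, sampling errors can remove a correct bit value forever. The population sizes therefore decide both how fast the optimum is found and whether it is found at all.

The competition between bit-by-bit convergence and such genetic drift was modeled by Thierens *et al.* [12]. Chen *et al.* [1, Theorem 2] gave the first rigorous result for the UMDA without margins on LeadingOnes. For $M=\omega(n^{2+\alpha}\log n)$, $\alpha>0$, and constant $M/N$, they proved that a linear bound on the first hitting time (FHT) holds with an overwhelming probability. Their bound always exceeds $2.44n$ generations. Wu *et al.* [13] obtained $O(n^{2+\varepsilon})$ evaluations for the related cross-entropy algorithm.

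For the UMDA with margins $1/n$, Dang and Lehre [2] (see also [3]) proved a bound of $O(nN\log N+n^2)$ expected evaluations, assuming $N=\Omega(\log n)$ and sufficiently strong selection. Lehre and Nguyen [10] added lower bounds. The closest result to ours is by Doerr and Krejca [4], who built on the genetic drift bounds of Doerr and Zheng [5]. For $M\ge128n\ln n$, polynomial $N$, and sufficiently large $N/M$, they proved that $\Theta(n/\log(N/M))$ generations are needed with probability $1-O(1/n)$. They work with margins, but their upper bound argument also applies without them. For large $N/M$, their two bounds are about $n/\log_4(N/M)$ and $n/\log_{4/3}(N/M)$.

These results give sufficient population sizes and orders of magnitude. They do not locate the point at which the UMDA without margins starts to succeed. This paper locates it for all $M<N\le\exp(n^{1/5})$, including ratios $N/M$ that tend to 1 or to infinity. All our results concern the algorithm without margins.

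Our contribution has two parts. First, we give an exact description of a run that is indexed by bit positions instead of generations. A martingale then controls the time spent on each bit without losing a constant factor. Second, we combine this description with population genetics to compute the success probability and the FHT. Near the threshold, we obtain the asymptotic value of the logarithm of the success probability, constant factor included, and two terms of the FHT.

Section II fixes the algorithm and the notation. Section III develops the approach, and Section IV proves the main theorem. Section V derives the threshold, the hardness classification, and the optimal population sizes. Section VI concludes. The estimates for a neutral bit are proved in the Appendix.

## II. THE UMDA AND ITS TIME COMPLEXITY MEASURES

### A. Algorithm and Problem

We maximize $\mathrm{LeadingOnes}(\mathbf x)=\sum_{i=1}^n\prod_{j=1}^ix_j$ over $\{0,1\}^n$. The optimum is $\mathbf x^*=(1,\dots,1)$. Table I shows the algorithm of [1], with the usual random tie-breaking.

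**TABLE I. UMDA WITHOUT MARGINS ($1\le M<N$)**

| Step | Operation |
|---|---|
| 0 | Set $p_{0,j}=1/2$ for all $j$. Repeat Steps 1–3 for $t=1,2,\dots$ |
| 1 | Sample a population $\xi_t$ of $N$ individuals. All bits are independent, and bit $j$ is 1 with probability $p_{t-1,j}$. |
| 2 | Select the best $M$ individuals, breaking ties by an independent random order. |
| 3 | Let $p_{t,j}$ be the fraction of selected individuals whose $j$th bit is 1. |

### B. Measures and Notation

The FHT is $\tau=\min\{t\ge0:\mathbf x^*\in\xi_{t+1}\}$, which may be infinite. The corresponding number of fitness evaluations is $N(\tau+1)$. Following [1], a problem is *EDA-easy* if $\tau$ is polynomially bounded except with super-polynomially small probability. It is *EDA-hard* if $\tau$ is super-polynomial with at least inverse polynomial probability.

The sizes $M$ and $N$ are functions of $n$. We write

$$L=\ln\frac NM,\qquad \theta=\frac{n\ln2}{L},\qquad s=\frac\theta M,\qquad z=\frac{\pi^2}{8s}=\frac{\pi^2M\log_2(N/M)}{8n}.$$

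Here $\theta$ will be the leading term of the FHT, and $z$ will govern the success probability. We also put

$$\epsilon=\frac1M+\frac1{N-M}.$$

Since $N-M\ge ML$, we have $\epsilon\le s/\theta+s/(n\ln2)$. Hence $N\le\exp(n^{1/5})$ implies

$$\theta\ge n^{4/5}\ln2,\qquad 1/M\le\epsilon=O(sn^{-4/5}).\tag{1}$$

## III. ANALYZING THE UMDA BIT BY BIT

As in [1], we will compare the algorithm with a deterministic trajectory and bound the deviations. Our trajectory describes the times at which successive bits converge. This section provides the tools.

### A. Genetic Drift of a Neutral Bit

A marginal probability without selection pressure follows the *Wright–Fisher chain* of size $M$: $W_0=1/2$ and, given the past, $MW_t\sim\mathrm{Bin}(M,W_{t-1})$. This chain is a martingale with variance $\frac14(1-(1-1/M)^t)$. Let $q_M(t)=\mathbb P(W_t=0)$, which is nondecreasing in $t$.

Let $A(\sigma)$ be the number of blocks of Kingman's coalescent [9] at time $\sigma>0$. This process starts from infinity and moves from $i$ to $i-1$ at rate $\binom i2$. Define the nondecreasing function $Q(\sigma)=\mathbb E[2^{-A(\sigma)}]$. The first lemma is a consequence of a classical formula of Kimura [8].

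**Lemma 1:** As $\sigma\to0$, we have $Q(\sigma)=(1+o(1))\sqrt{2/\pi}\,e^{-\pi^2/(8\sigma)}$. In particular, $Q(\sigma+o(\sigma^2))=(1+o(1))Q(\sigma)$.

We need to estimate events of vanishing probability, so the usual diffusion limit does not suffice. The second lemma transfers Lemma 1 to finite populations.

**Lemma 2:** The Wright–Fisher chain has the following properties.

1. $q_M(t)\ge2^{-1-2M/t}$ for all $t\ge1$.
2. If $\sigma=t/M\to0$ and $M\sigma^4\to\infty$, then $q_M(t)\ge(1-o(1))Q(\sigma)$.
3. If $t\to\infty$ and $t/M\to0$, then $q_M(t)\ge\exp(-(1+o(1))\pi^2M/(8t))$.
4. For integers $t\ge0$ and $1\le k<M$, and any $\Delta>2/k$,
$$\mathbb E[(1-W_t)^k]\le\frac{Q\big(t/(M-k)+\Delta\big)}{1-2/(k\Delta)}.$$

### B. An Exact Recursion

Let $C_{t,j}$ be the number of individuals in $\xi_t$ with fitness at least $j$. Define

$$K_{t,j}=\max\{C_{t,j},M\},\qquad B_{t,j}=K_{t,j}\,p_{t,j}.$$

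Thus $N=K_{t,0}\ge K_{t,1}\ge\dots\ge K_{t,n}\ge M$. Let $\mathcal F_j$ be the $\sigma$-field generated by all $B_{t,i}$ with $t\ge1$ and $i\le j$. It contains the entire history of the first $j$ marginal probabilities.

**Lemma 3:** We have $K_{t,j}=\max\{B_{t,j},M\}$ and $p_{t,j}=\min\{B_{t,j},M\}/M$. Moreover,

$$B_{t,j}\sim\mathrm{Bin}(K_{t,j-1},\,p_{t-1,j})\tag{2}$$

holds under either of the following conditionings:

1. on the earlier generations and $B_{t,1},\dots,B_{t,j-1}$;
2. on $\mathcal F_{j-1}$ and $B_{1,j},\dots,B_{t-1,j}$.

*Proof:* Fix the tie-breaking order and reveal $\xi_t$ one position at a time, as in [10]. Suppose that the positions before $j$ have been revealed.

If $C_{t,j-1}\ge M$, selection takes place among the $K_{t,j-1}$ individuals of fitness at least $j-1$, and it prefers those with a 1 at position $j$. Hence $Mp_{t,j}=\min\{C_{t,j},M\}$ and $B_{t,j}=C_{t,j}$.

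If $C_{t,j-1}<M$, all individuals of fitness at least $j-1$ are selected, and the fitness of every other individual is already known. The selected set is therefore determined. Here $K_{t,j-1}=K_{t,j}=M$, and $B_{t,j}$ counts the ones at position $j$ in the selected set.

In both cases the two identities hold, and $B_{t,j}$ counts the ones among $K_{t,j-1}$ unrevealed bits. This proves (2) under the first conditioning.

The law of any finite array $(B_{t,j})_{t\le T,\,j\le n}$ is thus a product of binomial probabilities. The factor for $(t,j)$ is a distribution whose parameters depend only on the entries $(t,j-1)$ and $(t-1,j)$. Generating the array in order of increasing $j$, and for each $j$ in order of increasing $t$, gives the same product. As $T$ is arbitrary, (2) also holds under the second conditioning. ∎

If $K_{t,j}>M$, then $p_{t,1}=\dots=p_{t,j}=1$, so $K_{t',j}=N$ for all $t'>t$. Thus the sequence $(K_{t,j})_{t\ge1}$ equals $M$ for a possibly infinite time, then takes one value in $(M,N]$, and equals $N$ afterward. This motivates a fractional convergence time for the first $j$ bits.

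**Definition 1:** For $0\le j\le n$, let

$$S_j=\frac1L\sum_{t\ge1}\ln\frac N{K_{t,j}}.$$

For $j\ge1$ and $S_{j-1}<\infty$, let $Y_j=e^{-L(S_j-S_{j-1})}$, where $e^{-\infty}=0$.

We have $0=S_0\le S_1\le\dots\le S_n\le\infty$. For an integer $t\ge1$, the events $S_j\ge t$ and $K_{t,j}=M$ coincide.

### C. The Time Spent on One Bit

The next lemma is the key to the analysis. It says that $Y_j$ behaves almost like the value of a neutral marginal probability at the moment when selection reaches bit $j$.

**Lemma 4:** Condition on $\mathcal F_{j-1}$, assume $S_{j-1}<\infty$, and let $m=\lfloor S_{j-1}\rfloor$. Then the following hold.

1. $\mathbb E[Y_j]=1/2$, and $\mathbb E[e^{u(Y_j-1/2)}]\le e^{u^2(m/M+\epsilon)/8}$ for all real $u$.
2. $\mathrm{Var}(Y_j)\ge\frac14(1-e^{-m/M})$ and $\mathbb P(Y_j=0)\ge q_M(m)$.
3. For every integer $1\le k\le1/(4\epsilon)$, every $\Delta>2/k$, and every $y\ge0$,
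$$\mathbb P(Y_j\le y)\le e^{4ky}\left(\frac{Q\big(S_{j-1}/(M-k)+\Delta\big)}{1-2/(k\Delta)}+e^{-k}\right).\tag{3}$$

*Proof:* The numbers $k_t=K_{t,j-1}$ are fixed by the conditioning. They equal $M$ for $t\le m$ and $N$ for $t\ge m+2$. Define

$$V_t=p_{t,j}\prod_{i=1}^t\frac{K_{i,j}}{k_i}\in[0,1],\qquad h_t=\frac1{k_t}\prod_{i=1}^{t-1}\frac M{k_i}.$$

If $p_{t-1,j}=1$, then $B_{t,j}=k_t$, so $p_{t,j}=1$ and $V_t=V_{t-1}$. Otherwise $K_{i,j}=M$ for all $i<t$, and

$$V_t=h_tB_{t,j},\qquad V_{t-1}=h_tk_t\,p_{t-1,j}.\tag{4}$$

By Lemma 3, $(V_t)$ is a martingale with $V_0=1/2$. Up to time $m$ it is a Wright–Fisher chain.

From generation $m+2$ on, $p_{t,j}$ is a finite Markov chain that can reach 0 from every state except 1. It is therefore absorbed in 0 or 1 almost surely. If it is absorbed in 1, then $V_t\to Y_j$ by Definition 1. If it is absorbed in 0, then $S_j=\infty$ and $V_t\to0=Y_j$. Hence $Y_j$ is the limit of the bounded martingale $(V_t)$. This gives $\mathbb E[Y_j]=1/2$ and $\mathrm{Var}(Y_j)\ge\mathrm{Var}(V_m)$. Since $V_m=0$ implies $Y_j=0$, Part 2 follows.

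Next, $h_t=1/M$ for $t\le m$, and

$$\sum_{t>m}h_t\le\frac1M+\frac1N\sum_{i\ge0}\Big(\frac MN\Big)^i=\epsilon.\tag{5}$$

A centered Bernoulli variable $X$ satisfies $\mathbb E[e^{uX}]\le e^{u^2/8}$ [7]. By (4) and $k_th_t\le1$, the conditional expectation of $e^{u(V_t-V_{t-1})}$ is at most $e^{u^2k_th_t^2/8}\le e^{u^2h_t/8}$. Iterating over $t$ completes Part 1.

For Part 3, let $u>0$. From (4) and $1-e^{-x}\ge x/(1+x)$, we obtain

$$\mathbb E[e^{-uV_t}\mid\text{past}]\le\exp\big(-k_tp_{t-1,j}(1-e^{-uh_t})\big)\le\exp\Big(-\frac{V_{t-1}}{1/u+h_t}\Big).$$

The resulting bound also holds when $p_{t-1,j}=1$, because then $V_t=V_{t-1}$. Iterating back to time $m$ and using (5) gives

$$\mathbb E[e^{-uY_j}]\le\mathbb E\big[e^{-W_m/(1/u+\epsilon)}\big].$$

For $u=4k\le1/\epsilon$, the right-hand side is at most $\mathbb E[e^{-2kW_m}]$. Finally, $e^{-2kw}\le(1-w)^k+e^{-k}$ on $[0,1]$, since $e^{-2w}\le1-w$ for $w\le1/2$. Markov's inequality and Lemma 2(4) now yield (3). ∎

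### D. From Convergence Times to the FHT

The optimum may be sampled before convergence, even in a run that later loses a bit. The following lemma limits this effect.

**Lemma 5:** We have $\tau\le S_n$. For integers $1\le\ell<n$ and real $t\ge0$,

$$\mathbb P(\tau<\infty,\ \tau\le S_{n-\ell})\le2N^2(7/8)^\ell,\tag{6}$$

$$\mathbb P(\tau\le t)\le N^2\,2^{-n}e^{Lt}.\tag{7}$$

*Proof:* If $S_n<\infty$ and $i=\lfloor S_n\rfloor+1$, then $K_{i,n}>M$ and so $\mathbf x^*\in\xi_i$. Hence $\tau\le S_n$.

Given $S_{n-\ell}\ge i$, Lemma 3 shows that the last $\ell$ marginal probabilities are independent Wright–Fisher chains up to time $i$. Their product has mean $2^{-\ell}$, so $\mathbb P(\tau=i\le S_{n-\ell})\le N2^{-\ell}$. We use this bound for $i<M$. If $\tau$ is finite and $M\le\tau\le S_{n-\ell}$, none of the $\ell$ chains is 0 at time $M$. By Lemma 2(1), this has probability at most $(7/8)^\ell$. Summing proves (6).

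Apply $\mathbb E[K_{i,j}p_{i,j}\mid\cdot\,]=K_{i,j-1}p_{i-1,j}$ for $j=n,\dots,1$, with the first conditioning of Lemma 3. This gives

$$\mathbb E\Big[K_{i,n}\prod_jp_{i,j}\Big]=N\,\mathbb E\Big[\prod_jp_{i-1,j}\Big].$$

Since $K_{i,n}\ge M$, we get $\mathbb E[\prod_jp_{i,j}]\le2^{-n}e^{Li}$. A union bound over the individuals and over $i\le t$ proves (7), because $\sum_{i\le t}e^{Li}\le e^{Lt}N/(N-M)$. ∎

## IV. SHARP ANALYSIS OF THE UMDA ON THE LEADINGONES PROBLEM

Define

$$\gamma=\frac{\pi^2}{32\ln2}\approx0.445,\qquad\kappa=\sqrt{\frac2\pi}\,e^\gamma\approx1.245,\qquad\Lambda=\frac{\kappa\,n\,e^{-z}}{z}.$$

**Theorem 1:** Consider the UMDA without margins on LeadingOnes, with $1\le M<N\le\exp(n^{1/5})$. Recall that $\theta=n/\log_2(N/M)$ and $z=\pi^2M/(8\theta)$.

1. If $z=O(1)$, then $\mathbb P(\tau<\infty)=e^{-\Theta(n)}$.
2. If $z\to\infty$ and $z\le n^{1/4}$, then
$$\mathbb P(\tau<\infty)=e^{-(1+o(1))\Lambda}.$$
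The same formula holds for the probability of the smaller event
$$\mathcal T=\big\{\,|\tau-\theta(1+\gamma/z)|\le\theta z^{-6/5}\big\}.$$
3. If $z=\omega(\log n)$, then for every constant $\delta\in(0,1)$, both $\mathbb P(\tau=\infty)$ and $\mathbb P(\tau>(1+\delta)\theta)$ are $e^{-(1+o(1))z}$.

For all $z$ and every constant $\delta\in(0,1)$, we also have $\mathbb P(\tau\le(1-\delta)\theta)=e^{-\Omega(n)}$.

*Proof:* The last statement follows from (7), since $e^{L\theta}=2^n$. The idea for the other parts is that bit $j$ costs $-(\ln Y_j)/L$ generations, and these costs add up to a nearly deterministic schedule. The schedule determines how long each bit drifts, and hence its risk of being lost.

**Part 1.** Clearly $\mathbb P(\tau=0)\ge2^{-n}$. Lemma 4(1) gives $\mathbb E[e^{-LS_j}]=2^{-j}$, so Markov's inequality yields $\mathbb P(S_{\lceil n/2\rceil}\le\theta/4)\le2^{-n/4}$.

We have $\theta\to\infty$ and $M/\theta=O(1)$. By Lemmas 4(2) and 2(1), whenever $\theta/4<S_{j-1}<\infty$, the conditional probability of $S_j=\infty$ is at least a positive constant. Therefore $\mathbb P(S_{\lceil3n/4\rceil}<\infty)=e^{-\Omega(n)}$. Applying (6) with $\ell=\lfloor n/4\rfloor$ finishes this part.

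**Part 2.** Here $s\to0$, and (1) together with $z\le n^{1/4}$ gives

$$1/M\le\epsilon=o(s^4).\tag{8}$$

Put $\sigma_j=S_j/M$, $y=z^{-4}$, and $\ell=\lceil n/z^2\rceil$. When $S_{j-1}<\infty$, let

$$X_j=-\ln\max\{Y_j,y\}\in[0,4\ln z],$$

and otherwise let $X_j=0$. All estimates below are uniform in $j$.

*Step 1: The mean cost of a bit.* Condition on $\mathcal F_{j-1}$, assume $\sigma_{j-1}\le2s$, and let $R=2Y_j-1$. By Lemma 4(1), $\mathbb E[R]=0$ and $\mathbb E[e^{uR}]\le e^{u^2v/2}$, where $v=\sigma_{j-1}+\epsilon\le3s$. Hence

$$\mathbb E[R^2]\le v,\qquad\mathbb E[|R|^3]=O(s^{3/2}),\qquad\mathbb P(|R|>1/2)\le2e^{-1/(24s)}.$$

With Lemma 4(2) and (8), we obtain $\mathbb E[R^2]=\sigma_{j-1}+O(s^2)$.

The difference between $X_j$ and $\ln2-R+R^2/2$ is $O(|R|^3)$ if $|R|\le1/2$, and is $O(\ln z)$ otherwise. Thus

$$\mathbb E[X_j\mid\mathcal F_{j-1}]=\ln2+\frac{\sigma_{j-1}}2+O(s^{3/2})\qquad\text{if }\sigma_{j-1}\le2s.\tag{9}$$

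*Step 2: The schedule.* Let $\mathcal G$ be the event that

$$\Big|\sum_{i\le j}\big(X_i-\mathbb E[X_i\mid\mathcal F_{i-1}]\big)\Big|\le ns^{5/4}\qquad\text{for all }j\le n.$$

The maximal form of the Azuma–Hoeffding inequality [7] gives

$$\mathbb P(\mathcal G^c)\le2\exp\Big(-\frac{ns^{5/2}}{32\ln^2z}\Big).\tag{10}$$

For a sufficiently large absolute constant $c$, define

$$\hat\sigma_j=s\,\frac jn+\frac{s^2}{4\ln2}\Big(\frac jn\Big)^2,\qquad\sigma_j^\pm=\hat\sigma_j\pm cs^{9/4}.$$

We claim that on $\mathcal G$, for every $j\le n$,

$$\sigma_j\ge\sigma_j^-,\qquad\text{and}\qquad\sigma_j\le\sigma_j^+\ \text{ if }Y_1,\dots,Y_j\ge y.\tag{11}$$

Let $\Sigma_j=(ML)^{-1}\sum_{i\le j}X_i$. Then $\sigma_j\ge\Sigma_j$, with equality if $Y_1,\dots,Y_j\ge y$. Since $1/(ML)=s/(n\ln2)$, (9) shows that on $\mathcal G$,

$$\Sigma_j=s\,\frac jn+\frac s{2n\ln2}\sum_{i<j}\sigma_i+O(s^{9/4})\qquad\text{if }\sigma_{j-1}\le2s.\tag{12}$$

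In particular, $\Sigma_j=sj/n+O(s^2)$ under the same condition.

The lower bound in (11) is trivial if $\sigma_{j-1}>2s$. Otherwise, $\sigma_i\ge\Sigma_i\ge si/n-O(s^2)$ for all $i<j$. Substituting this into (12) gives $\sigma_j\ge\hat\sigma_j-O(s^{9/4})$. If $Y_1,\dots,Y_j\ge y$, induction on $i$ gives $\sigma_i=\Sigma_i=si/n+O(s^2)\le2s$ for all $i\le j$. Substituting this into (12) proves the upper bound.

*Step 3: The total risk along the schedule.* For $n/2\le j\le n$, the identity $zs/(4\ln2)=\gamma$ gives

$$\frac{\pi^2}{8(\hat\sigma_j+o(s^2))}=\frac{zn}j-\gamma+o(1).$$

By Lemma 1, $Q(\hat\sigma_j+o(s^2))=(1+o(1))\kappa e^{-zn/j}$.

With $w=z(n-j)/n$, we have $e^{-zn/j}=e^{-z}e^{-w/(1-w/z)}$. The values of $w$ have spacing $z/n\to0$. The last factor is at most $e^{-w}$ and converges to it locally uniformly. Since $z\ell/n\to0$, dominated convergence yields

$$\sum_{n/2\le j<n-\ell}Q(\hat\sigma_j+o(s^2))=(1+o(1))\Lambda.\tag{13}$$

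For positive arguments, the same estimate holds with the sum taken over all $0\le j<n$. Indeed, the additional terms contribute at most $nQ(0.6s)+O(\ell e^{-z})=o(\Lambda)$.

*Step 4: The upper bound.* Let $\mathcal U_j\in\mathcal F_j$ be the event that $\sigma_i^-\le\sigma_i<\infty$ for all $i\le j$. For $j\ge n/2$, Lemma 4(2) gives

$$\mathbb P(\mathcal U_{j+1})\le(1-\alpha_j)\mathbb P(\mathcal U_j),\qquad\alpha_j=q_M(\lfloor M\sigma_j^-\rfloor).$$

By (8), Lemma 2(2) applies, so $\alpha_j\ge(1-o(1))Q(\hat\sigma_j+o(s^2))$. Thus (13) gives $\mathbb P(\mathcal U_{n-\ell})\le e^{-(1-o(1))\Lambda}$.

By (11), $\{S_{n-\ell}<\infty\}\subseteq\mathcal U_{n-\ell}\cup\mathcal G^c$. Together with (6), this yields

$$\mathbb P(\tau<\infty)\le e^{-(1-o(1))\Lambda}+\eta,\qquad\eta:=2\,\mathbb P(\mathcal G^c)+2N^2(7/8)^\ell.\tag{14}$$

*Step 5: The lower bound.* Let $\mathcal V_j\in\mathcal F_j$ be the event that $Y_i\ge y$ and $\sigma_i\le\sigma_i^+$ for all $1\le i\le j$. We apply (3) with $k=\lceil z^3\rceil$ and $\Delta=z^{-5/2}$. By (8), these choices satisfy

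$$k\epsilon\to0,\qquad ky\to0,\qquad k\Delta\to\infty,\qquad\frac{M\sigma_j^+}{M-k}+\Delta=\hat\sigma_j+o(s^2).$$

On $\mathcal V_j$, the conditional probability of $Y_{j+1}<y$ is therefore at most a deterministic number

$$\beta_j=(1+o(1))\big(Q(\hat\sigma_j+o(s^2))+e^{-k}\big).$$

Here $\max_j\beta_j\to0$. Step 3 and $ne^{-k}=o(\Lambda)$ give $\sum_{j<n}\beta_j=(1+o(1))\Lambda$. Moreover,

$$\mathbb P(\mathcal V_{j+1})\ge(1-\beta_j)\mathbb P(\mathcal V_j)-\mathbb P\big(\mathcal V_j,\ Y_{j+1}\ge y,\ \sigma_{j+1}>\sigma_{j+1}^+\big).$$

The events in the last term are disjoint for different $j$, and by (11) they are contained in $\mathcal G^c$. Hence

$$\mathbb P(\mathcal V_n)\ge\prod_{j<n}(1-\beta_j)-\mathbb P(\mathcal G^c).$$

On $\mathcal V_n\cap\mathcal G$, and outside the event in (6), we have

$$M\sigma^-_{n-\ell}\le S_{n-\ell}<\tau\le S_n\le M\sigma_n^+.$$

Both ends equal $\theta(1+\gamma/z+O(z^{-5/4}))$, so $\mathcal T$ occurs for large $n$. Consequently,

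$$\mathbb P(\mathcal T)\ge e^{-(1+o(1))\Lambda}-\eta.\tag{15}$$

*Step 6: The error term.* We have $\ell\ge\sqrt n$ and $\ln N\le n^{1/5}$. With (10), this gives $\ln(1/\eta)=\Omega(nz^{-5/2}/\ln^2z)$. Both $\Lambda$ and $z$ are $o(nz^{-5/2}/\ln^2z)$, and $\ln(1/\Lambda)\le2z$. Thus $\eta=o(\Lambda e^{-2\Lambda})$.

It follows that $\eta$ changes the main terms of (14) and (15) only by factors $1\pm o(\min\{1,\Lambda\})$. Since $\mathcal T\subseteq\{\tau<\infty\}$, Part 2 is proved.

**Part 3.** We first bound $\mathbb P(S_n>(1+\delta)\theta)$ from above. Call bit $j$ *timely* if $S_{j-1}\le(1+\delta)\theta$.

Apply (3) with $k=\lceil z\ln n\rceil$, $\Delta=4/k$, and $y=1/n$. By (1), we have $k\epsilon\to0$ and $k/M\to0$. Also $\Delta=o(s)$ and $ky=o(z)$. By Lemma 1 and a union bound, the probability that some timely bit has $Y_j\le1/n$ is at most $e^{-(1-o(1))z/(1+\delta)}$.

Call bit $j$ *slow* if it is timely and $Y_j<2^{-1-\delta/2}$. By Lemma 4(1), this has conditional probability at most $e^{-c'z}$ given $\mathcal F_{j-1}$, where $c'>0$ depends only on $\delta$. For $d=\lceil3/c'\rceil$, the probability of at least $d$ slow bits is therefore at most $n^de^{-3z}\le e^{-2z}$.

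If neither event occurs, then for large $n$,

$$\sum_{j\text{ timely}}(-\ln Y_j)\le(1+\delta/2)n\ln2+d\ln n\le(1+\delta)L\theta.$$

In that case there is no first index $j$ with $S_j>(1+\delta)\theta$, because the sum would equal $LS_j$. Since $\tau\le S_n$,

$$\mathbb P(\tau>(1+\delta)\theta)\le e^{-(1-o(1))z/(1+\delta)}.\tag{16}$$

For the lower bound, let $t=\lfloor(1-\delta)\theta\rfloor$. Using the same random numbers, run a second UMDA whose fitness is LeadingOnes of the first $n-1$ bits. Its last marginal probability is a Wright–Fisher chain that is independent of the first $n-1$ bits of all individuals.

By (7) for $n-1$ bits, with probability $1-o(1)$ none of its first $t$ populations contains an individual with $n-1$ leading ones. In that case the two runs agree up to and including the $t$th update. If also $p_{t,n}=0$, then $\tau=\infty$. By independence and Lemma 2(3),

$$\mathbb P(\tau=\infty)\ge(1-o(1))\,q_M(t)\ge e^{-(1+o(1))z/(1-\delta)}.\tag{17}$$

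Both (16) and (17) hold for arbitrarily small constants $\delta$. The probability in (16) is nonincreasing in $\delta$ and is at least $\mathbb P(\tau=\infty)$. Part 3 follows. ∎

The proof of (16) uses the bound on $N$ only through (1), which needs merely $N/M\le\exp(n^{1/5})$. The upper bound of Part 3 thus covers every population size allowed in [1, Theorem 2]. The correction $\gamma/z$ in Part 2 comes from (9): genetic drift preserves the mean of a marginal probability but lowers its mean logarithm, so it also slows down successful runs.

## V. POPULATION SIZING FOR THE UMDA

Every parameter sequence with $N\le\exp(n^{1/5})$ has a subsequence covered by one part of Theorem 1. We use this fact without further mention. The first consequence is a sharp threshold with a Gumbel-shaped transition.

**Corollary 1:** Let $M<N\le\exp(n^{1/5})$, and define $x_n$ by

$$M\log_2\frac NM=\frac8{\pi^2}\,n\,(\ln n-\ln\ln n+x_n).$$

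If $x_n\to x\in[-\infty,\infty]$, then $\mathbb P(\tau<\infty)\to\exp(-\kappa e^{-x})$. If $x>-\infty$, then conditional on $\tau<\infty$, the ratio $\tau/\theta$ tends to 1 in probability.

*Proof:* We have $z=\ln n-\ln\ln n+x_n$, so $\Lambda=\kappa e^{-x_n}(\ln n)/z\to\kappa e^{-x}$. Theorem 1 gives the first claim. If $x>-\infty$, then $\Lambda=O(1)$, and the two probabilities in Part 2 differ by $o(1)$. In the range of Part 3, we use the two tail bounds for $\tau$ instead. ∎

For weak selection, $M\ln(N/M)=(1+o(1))(N-M)$. The threshold then depends, to first order, only on the number of discarded individuals.

**Corollary 2:** Let $N$ be polynomially bounded and $M<N$. LeadingOnes is EDA-easy for the UMDA without margins if and only if $M\log(N/M)=\omega(n\log n)$. It is EDA-hard if $M\log(N/M)=O(n\log n)$.

*Proof:* We have $L\ge1/N$, so $\theta\le nN$. If $z=\omega(\log n)$, Part 3 gives $\tau\le2nN$ except with probability $n^{-\omega(1)}$. Conversely, along any sequence of $n$ on which $z\le c\ln n$ for a constant $c>0$, Parts 1 and 2 give $\mathbb P(\tau=\infty)\ge n^{-c}$ for large $n$. ∎

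Finally, we optimize over both population sizes, with no restriction on either.

**Corollary 3:** Fix $\rho\in(0,1)$. Let $b_n$ be the least $b$ such that $\mathbb P(N(\tau+1)\le b)\ge\rho$ for some $M<N$. Put $c^*=2e^2\ln^22/\pi^2\approx0.719$ and $x_\rho=\ln\kappa-\ln\ln(1/\rho)$. Then

$$b_n=c^*n^2\big(\ln n-\ln\ln n+x_\rho+\gamma+o(1)\big).$$

This expansion is achieved with $N/M\to e^2$ and $M=(4\ln2/\pi^2+o(1))\,n\ln n$.

*Proof:* By the definitions of $\theta$ and $z$,

$$N\theta=\frac{8\ln^22}{\pi^2}\cdot\frac{e^L}{L^2}\,n^2z\ge c^*n^2z,\tag{18}$$

with equality if and only if $L=2$.

For the upper bound, fix $x>x_\rho$ and choose

$$M=\Big\lceil\frac{4\ln2}{\pi^2}\,n(\ln n-\ln\ln n+x)\Big\rceil,\qquad N=\lceil e^2M\rceil.$$

Then $z=\ln n-\ln\ln n+x+o(1)$, so $\mathbb P(\mathcal T)>\rho$ for large $n$. On $\mathcal T$, we have $N(\tau+1)=c^*n^2(z+\gamma+o(1))$. Now let $x$ decrease to $x_\rho$.

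For the lower bound, take population sizes that attain $b_n$. Then $N\le b_n=O(n^2\log n)$, so Theorem 1 applies. Corollary 1 forces $z\ge\ln n-\ln\ln n+x_\rho-o(1)$. The last statement of Theorem 1 forces $b_n\ge N\theta/2$, so $z=O(\log n)$ by (18).

Part 2 now gives $\mathbb P(\{\tau<\infty\}\setminus\mathcal T)=o(1)$. The event $N(\tau+1)\le b_n$ must therefore intersect $\mathcal T$. By (18), $b_n\ge c^*n^2(z+\gamma-o(1))$. ∎

## VI. CONCLUSION

For $M<N\le\exp(n^{1/5})$, the success of the UMDA without margins on LeadingOnes is governed by the single quantity $M\log_2(N/M)$. Its critical value is $(8/\pi^2)n(\ln n-\ln\ln n)$, and the transition has width of order $n$. From the threshold upward, successful runs typically gain $\log_2(N/M)$ bits per generation, to first order.

The results also quantify the benefit of margins on this problem. Without them, no choice of population sizes achieves a constant success probability with fewer than about $0.719\,n^2\ln n$ evaluations. With them, $O(n^2)$ expected evaluations are possible [2].

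Our recursion relies on the fact that a converged prefix stays converged. Extending it to margins, or to smoothed model updates, requires further work.

## APPENDIX

*Proof of Lemma 1:* We use two classical facts about the Wright–Fisher diffusion with generator $\frac12x(1-x)\frac{d^2}{dx^2}$, started at $x$. First, the probability that it has been absorbed at 1 by time $\sigma$ equals $\mathbb E[x^{A(\sigma)}]$ (see [11]). Second, by Kimura's formula [8], this probability equals

$$x+\frac12\sum_{i\ge1}(-1)^i\big(P_{i-1}(1-2x)-P_{i+1}(1-2x)\big)e^{-i(i+1)\sigma/2},$$

where $P_i$ is the $i$th Legendre polynomial.

Set $x=1/2$ and $P_{-1}=1$, so that the leading $x$ becomes the term $i=0$ of the series. The Mehler–Dirichlet formula states that

$$P_i(0)=\frac{\sqrt2}\pi\int_0^{\pi/2}\frac{\cos((i+\frac12)\phi)}{\sqrt{\cos\phi}}\,d\phi\qquad(i\ge-1).$$

We also have

$$(-1)^i\big[\cos((i-\tfrac12)\phi)-\cos((i+\tfrac32)\phi)\big]=2\sin\phi\,\cos((i+\tfrac12)(\pi-\phi)).$$

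Combining these identities gives

$$Q(\sigma)=\frac{\sqrt2\,e^{\sigma/8}}\pi\int_0^{\pi/2}\frac{\sin\phi}{\sqrt{\cos\phi}}\sum_{i\ge0}\cos\big((i+\tfrac12)(\pi-\phi)\big)e^{-(i+1/2)^2\sigma/2}\,d\phi.$$

By Poisson summation, the inner sum equals $\sqrt{\pi/(2\sigma)}\sum_{k\in\mathbb Z}(-1)^ke^{-(\pi-\phi+2\pi k)^2/(2\sigma)}$. Substituting $u=\pi/2-\phi$, we obtain

$$Q(\sigma)=\frac{e^{\sigma/8}}{\sqrt{\pi\sigma}}\int_0^{\pi/2}\frac{\cos u}{\sqrt{\sin u}}\sum_{k\in\mathbb Z}(-1)^ke^{-(\pi/2+u+2\pi k)^2/(2\sigma)}\,du.$$

The terms $k\ne0$ contribute $O(e^{-\pi^2/(2\sigma)})$ to the integral. For $k=0$, substitute $u=\sigma w$. By dominated convergence, this term contributes

$$(1+o(1))\sqrt\sigma\,e^{-\pi^2/(8\sigma)}\int_0^\infty w^{-1/2}e^{-\pi w/2}\,dw=(1+o(1))\sqrt{2\sigma}\,e^{-\pi^2/(8\sigma)}.$$

The lemma follows. ∎

*Proof of Lemma 2:* We use the standard ancestral chain [9], [11]. Let $D_0^k=k$, and let $D_{t+1}^k$ be the number of occupied boxes when $D_t^k$ balls are thrown uniformly into $M$ boxes. Consider the probability that $k$ draws with replacement from one generation are all zeros. Tracing the draws backward shows that, for any start $W_0=x$,

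$$\mathbb E[(1-W_t)^k]=\mathbb E\big[(1-x)^{D_t^k}\big],\qquad\mathbb P(W_{t+1}=0)=\mathbb E\big[(1-x)^{D_t^M}\big].\tag{19}$$

Let $E_2,E_3,\dots$ be independent exponential variables, where $E_l$ has rate $\binom l2$, and let $H_i=\sum_{l>i}E_l$. Then $\mathbb P(A(\sigma)\le i)=\mathbb P(H_i\le\sigma)$ and $\mathbb E[H_i]=2/i$.

*Part 1.* For $M\ge2$, let $u_t=(D_t^M-1)/(M-1)$. Then

$$\mathbb E[u_{t+1}\mid u_t]=1-(1-1/M)^{(M-1)u_t}\le1-e^{-u_t}\le\frac{u_t}{1+u_t/2}.$$

The last function is increasing and concave. Jensen's inequality and induction give $\mathbb E[u_t]\le2/(t+2)$. Hence

$$\mathbb E[D_{t-1}^M]\le1+2M/t,\tag{20}$$

which is also true for $M=1$. Part 1 follows from (19) and Jensen's inequality.

*Part 2.* Let $k=\lceil\sigma M^{3/4}\rceil$. Then $k^2/M\to\infty$ and $k/M=o(\sigma^2)$. By (20) and Markov's inequality, $D_{k-1}^M\le k$ with probability $1-o(1)$.

The ancestral chain stays in state $l$ with probability $\prod_{i<l}(1-i/M)\le e^{-\binom l2/M}$. Its holding time in $l$ is therefore stochastically at most $1+ME_l$. Given the decreasing sequence of visited states, the holding times are independent. So the time needed to pass from a state at most $k$ to a state at most $i$ is stochastically at most $k+MH_i$. Uniformly in $i\ge1$,

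$$\mathbb P(D_{t-1}^M\le i)\ge(1-o(1))\,\mathbb P\big(H_i\le\sigma-2k/M\big).$$

Multiplying by $2^{-i-1}$ and summing over $i$ gives $q_M(t)\ge(1-o(1))Q(\sigma-2k/M)$. Lemma 1 completes this part.

*Part 3.* We first show that $q_M(t)\ge q_{M'}(t)^d$ whenever $dM'\ge M$. Let $g_i(x)=\mathbb P(W_i=0\mid W_0=x)$ for the chain of size $M$. The function $g_0$ is the indicator of $\{0\}$ and is convex on $[0,1]$. By (19), all other $g_i$ are convex as well.

Let $\bar W_i$ be the average of $d$ independent chains of size $M'$. Given the past, $\bar W_{i+1}$ is an average of $dM'$ independent Bernoulli variables whose means average to $\bar W_i$. Hoeffding [6, Theorem 3] proved that making these means equal cannot decrease the expectation of a convex function of the sum. By Jensen's inequality, then averaging only $M$ of the identically distributed variables cannot decrease it either.

Hence $g_{t-i}(\bar W_i)$, for $0\le i\le t$, is a supermartingale, and

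$$q_{M'}(t)^d=\mathbb E[g_0(\bar W_t)]\le g_t(1/2)=q_M(t).$$

Now take $M'=\lceil t\min\{t^{1/4},\sqrt{M/t}\}\rceil$ and $d=\lceil M/M'\rceil$. Then $t/M'\to0$, $t^4/M'^3\to\infty$, and $dM'=(1+o(1))M$. Part 2 and Lemma 1 give $q_{M'}(t)\ge\exp(-(1+o(1))\pi^2M'/(8t))$. Taking the $d$th power proves Part 3.

*Part 4.* Let $A^i(\cdot)$ be the death process with rates $\binom l2$ started from $i$. It can be realized by particles $1,\dots,i$, each dying at a rate equal to the number of living particles with a smaller label. In particular, $A^i$ is stochastically increasing in $i$.

Let $h=1/(M-k)$ and $i\le k$, and reveal the lifetimes in order of the labels. Suppose that $b$ of the earlier particles are alive at time $h$. The next particle is then alive at time $h$ with probability at most

$$e^{-hb}\le\frac1{1+hb}\le1-\frac bM.$$

When $b$ boxes are occupied, the next ball occupies a new box with probability exactly $1-b/M$. Both counts grow in steps of 0 or 1, so they can be coupled with $A^i(h)\le D_1^i$.

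By monotonicity in $i$ and the Markov property, $A^k(th)$ is stochastically at most $D_t^k$. With (19), this gives $\mathbb E[(1-W_t)^k]\le\mathbb E[2^{-A^k(th)}]$.

Finally, $A$ reaches $k$ by time $\Delta$ with probability at least $1-2/(k\Delta)$, by Markov's inequality for $H_k$. The strong Markov property then yields

$$Q(th+\Delta)\ge\Big(1-\frac2{k\Delta}\Big)\,\mathbb E\big[2^{-A^k(th)}\big],$$

which proves Part 4. ∎
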